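# Robust Pricing of Shared Goods: The Limits of Separation and the Value of Linking

Claude

*Autonomous unpublished manuscript*

A seller of private goods who knows only upper bounds on the buyers' additive values minimizes her worst-case regret by selling the goods separately. We study dominant-strategy mechanisms for *shared* goods, which are produced once and can be used by several buyers, any of whom may be excluded. If every user of a good is needed to cover its cost and the value ranges are sufficiently wide, we prove that separation is optimal *if and only if* any two goods have equal or disjoint sets of users. We then determine what linking the goods is worth when each good is known to be worth producing. Suppose that values and user groups are bounded, that all buyers use comparable numbers of goods, and that any two buyers share a vanishing fraction of their goods. Then the minimax regret per good approaches that of a *Bayesian* seller who faces independent values with known, least favorable distributions. For two-user goods with unit cost and values in $[\frac12,1]$, linking lowers the regret per good in such markets from $\frac12$ to $\Omega^2+2\Omega-1\approx0.456$, where $\Omega e^\Omega=1$.

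## 1. Introduction

We ask when a seller who knows almost nothing about demand may price her goods one at a time, and what she can gain when she should not. Koçyiğit et al. (2022) consider one buyer whose values range over a rectangle. They show that separate randomized posted prices, of the kind found by Bergemann and Schlag (2008), minimize the worst-case regret. Koçyiğit et al. (2024) and Zhang (2022a) extend this result to auctions with additive bidders and known upper bounds on the values. For a single agent with known marginal distributions, Carroll (2017) proves that separation is robustly optimal in every additive screening problem. Bundling can become necessary if the seller holds information that couples the goods (Che and Zhong 2022). This literature suggests a general principle: if neither preferences, costs nor information tie the goods together, then the mechanism need not do so.

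We show that the principle fails when several privately informed agents benefit from the same good. Examples are a data link between two firms, a facility with several tenants, and a trade that a dealer arranges between a supplier and a customer. For one such good, the adversary ('nature') hurts the seller most by correlating the users' values. When user groups overlap, nature cannot do this effectively for all goods at once. The seller can then use a buyer's reports on one good to set the terms for another.

The closest results on a single shared good are those of Zhang (2022b,c), who solves maxmin problems with known means for bilateral trade and public goods. The mechanism and the distribution in our Lemmas 1 and 2 are essentially his, and we claim no novelty for the single-good solution. Jackson and Sonnenschein (2007) link independent copies of a problem with a known prior through the law of large numbers. That argument is unavailable here, as a buyer's values may be perfectly correlated across goods.

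Our construction borrows several tools. Ordered messages with geometric weights, and the comparison of upward with downward deviations, come from Brooks and Du (2021, 2024). Tying all values of a buyer to one index follows Carroll (2017), and the side bets are in the spirit of Crémer and McLean (1988). We select equilibria with the exponential mechanism of McSherry and Talwar (2007). Related selection methods for large games appear in Kearns et al. (2014) and Cummings et al. (2015).

The paper makes three contributions.

1. For goods with essential users and wide value ranges (Assumption 1), we characterize the markets in which separation is optimal. A single pair of partially overlapping user sets makes every separable mechanism strictly suboptimal (Theorem 1). Consequently, Carroll's theorem does not extend to dominant-strategy mechanisms with two agents.

2. For goods known to be worth producing (Assumption 2), the sum of the goods' worst-case Bayesian regrets under independent values is a lower bound on the minimax regret. We construct an exactly incentive compatible mechanism that asymptotically attains this bound in diffuse markets (Definition 3 and Theorem 2). In such markets, ignorance of the prior, arbitrary correlation and the requirement of dominant strategies together add only a vanishing amount to the worst-case regret per good.

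3. We evaluate the bound for two-user goods. Under Assumption 1, separation raises the worst-case regret for such goods by a factor of at most $1/(2\Omega^2+4\Omega-2)\approx1.097$, and this factor is sharp (Corollary 2).

Section 2 sets up the model, Section 3 characterizes the optimality of separation, and Section 4 determines the value of linking.

**Notation.** We write $a^+=\max\{a,0\}$ and use $\mathbb 1_{\mathcal E}$ for the indicator of $\mathcal E$. The subscript $-i$ refers to all buyers other than $i$. The total mass of a measure $\nu$ is $|\nu|$. Tildes mark random variables where confusion could arise.

## 2. Problem Formulation and Preliminaries

A market has $I$ buyers and $J$ goods. Good $j$ has a non-empty set $\mathcal N_j$ of $k_j$ users. Buyer $i$ uses the goods in $\mathcal J_i=\{j:i\in\mathcal N_j\}$ and has additive, quasilinear, risk-neutral preferences. His private value for good $j\in\mathcal J_i$ is $v_{ij}\in[\underline v_{ij},\overline v_{ij}]\subseteq\mathbb R_+$. The uncertainty set $\mathcal V$ is the product of these intervals.

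Producing good $j$ costs $c_j\ge0$, after which the seller may give access to any subset of its users. The surplus of good $j$ is $s_j(v)=\sum_{i\in\mathcal N_j}v_{ij}-c_j$. We assume that its maximum $M_j=\sum_{i\in\mathcal N_j}\overline v_{ij}-c_j$ is positive.

A mechanism consists of Borel access probabilities $q_{ij}:\mathcal V\to[0,1]$ and bounded Borel payments $m_i:\mathcal V\to\mathbb R$. The seller implements these probabilities by producing good $j$ with probability $\max_{i\in\mathcal N_j}q_{ij}(v)$. Buyer $i$ obtains the utility $u_i(v)=\sum_{j\in\mathcal J_i}q_{ij}(v)v_{ij}-m_i(v)$.

**Definition 1 (Feasibility).** A mechanism is *feasible* if, for all $i$ and all $v,(v_i',v_{-i})\in\mathcal V$,
$$u_i(v)\ge\sum_{j\in\mathcal J_i}q_{ij}(v_i',v_{-i})v_{ij}-m_i(v_i',v_{-i})\qquad\text{and}\qquad u_i(v)\ge0 .$$

Equivalently, each $u_i$ is non-negative and convex in $v_i$ with subgradient $(q_{ij})_{j\in\mathcal J_i}$. We may therefore specify a mechanism through $q$ and $u$. The minimax regret is
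$$z^\star=\inf_{(q,m)\text{ feasible}}\ \sup_{v\in\mathcal V}\ \sum_j s_j(v)^+-\Big(\sum_i m_i(v)-\sum_jc_j\max_{i\in\mathcal N_j}q_{ij}(v)\Big).$$
For $I=1$ and zero lower bounds, this is the problem of Koçyiğit et al. (2022).

**Remark 1.** The model covers a dealer who buys from a supplier with private cost $\theta$, sells to a customer, can cover a shortfall at price 1, and can discard stock for free. Treat the supplier as a user with value $1-\theta$ who also receives 1 per unit delivered. The dealer's outlay is then the larger of the two trading probabilities, which corresponds to $c_j=1$. □

**Definition 2 (Separability).** A mechanism is *separable* if it runs a feasible single-good mechanism for each good $j$, using only the reports $(v_{ij})_{i\in\mathcal N_j}$, and adds up the payments.

Let $z_j$ be the minimax regret of good $j$ on its own. As $\mathcal V$ is rectangular, the best worst-case regret among separable mechanisms is $\sum_jz_j$.

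We also need a Bayesian benchmark. Fix a good $j$ and a known, finitely supported prior under which its users' values are independent. Take the least expected regret among Bayesian incentive compatible and interim individually rational mechanisms. We denote by $b_j$ the supremum of this quantity over all such priors. Clearly $b_j\le z_j$. The following standard result is due to Myerson (1981); see Elkind (2007) for finite supports.

**Proposition 1.** *Consider one good with cost $c$ and independent, finitely supported values. Let $R_i$ be the least concave function on $[0,1]$ that lies above the origin and the points $(\mathbb P(\tilde v_i\ge p),\,p\,\mathbb P(\tilde v_i\ge p))$, where $p$ ranges over the support of $\tilde v_i$. The optimal Bayesian profit is $\mathbb E[(\sum_iR_i'(\tilde t_i)^+-c)^+]$, where the $\tilde t_i$ are independent and uniform on $[0,1]$.*

## 3. Optimality of Separation

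Define $\rho_k\in(0,1)$ through $\int_{\rho_k}^1t^{-k}\,\mathrm dt=1$. Thus $\rho_1=1/e$, and $\rho_k=k^{-1/(k-1)}$ for $k\ge2$. Set $r_j=\rho_{k_j}M_j$.

**Assumption 1 (Essential users and wide ranges).** For all $j$ and $i\in\mathcal N_j$, we have $\overline v_{ij}\ge M_j$ and $\overline v_{ij}-\underline v_{ij}\ge M_j-r_j$.

The first inequality says that the other users cannot generate a positive surplus without user $i$. The second follows from the first if $\underline v_{ij}=0$. Both hold in the model of Koçyiğit et al. (2022).

A *rule* is a continuous non-decreasing function $Q:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$. Let $U(s)=\int_{-\infty}^sQ$. Giving every user of good $j$ the probability $Q(s_j)$ and the utility $U(s_j)$ defines a feasible mechanism with profit $s_jQ(s_j)-k_jU(s_j)$. We denote by $Q_j$ the rule with derivative $s^{k_j-2}/r_j^{k_j-1}$ on $(r_j,M_j)$ and derivative zero elsewhere, and by $U_j$ its integral. The choice of $r_j$ ensures that $Q_j(M_j)=1$.

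**Lemma 1.** *The rule $Q_j$ earns the profit $(s_j-r_j)^+$. Its regret is thus $\min\{s_j^+,r_j\}$.*

*Proof.* The profit vanishes for $s\le r_j$. On $(r_j,M_j)$ its derivative is $sQ_j'(s)-(k_j-1)Q_j(s)=1$. □

**Lemma 2.** *If Assumption 1 holds and any two user sets are equal or disjoint, then $z^\star=\sum_jr_j$. In particular, Assumption 1 implies that $z_j=r_j$ for every good.*

*Proof.* The upper bound follows from Lemma 1. For the lower bound, we construct a prior (Step 1) and bound the expected profit under it (Step 2).

*Step 1:* Fix a user set $\mathcal N$ of size $k$, and write $\rho=\rho_k$. For $\delta\in\mathbb R_+^{\mathcal N}$, let $t=1-\sum_i\delta_i$, and let $n$ count the positive components of $\delta$. Let $\nu_0$ be the sum of the Dirac measure at 0 and the Lebesgue measure on $\mathbb R_+$. With respect to $\nu_0^{\otimes k}$, consider the density
$$f(\delta)=\rho^k\,n!\;t^{-n-1}\,\mathbb 1_{t\ge\rho}.$$
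For $\theta\in[\rho,1]$, the set $\{t\ge\theta\}$ has mass
$$\rho^k\Big(1+\sum_{n=1}^k\binom kn\int_\theta^1\frac{n(1-t)^{n-1}}{t^{n+1}}\,\mathrm dt\Big)=\rho^k\sum_{n=0}^k\binom kn\Big(\frac{1-\theta}\theta\Big)^n=\Big(\frac\rho\theta\Big)^k .$$
Hence $f$ is a probability density, $\mathbb P(\delta=0)=\rho^k$ and $\mathbb E[t]=\rho+\rho^k$.

Draw $\delta$ independently for each distinct user set, and let $v_{ij}=\overline v_{ij}-\delta_iM_j$. Then $v\in\mathcal V$ by Assumption 1, and $s_j=tM_j$.

*Step 2:* Set $\lambda_i=t/n$ if $\delta_i>0$, and $\lambda_i=0$ otherwise. If $\delta_i>0$ and $t\ge\rho$, direct integration gives
$$\int_{[0,\delta_i)}f(\xi,\delta_{-i})\,\nu_0(\mathrm d\xi)=\rho^k(n-1)!\,t^{-n}=\lambda_if(\delta).$$
Under any feasible mechanism, $u_i$ is Lipschitz in $\delta_i$ with derivative $-\sum_jM_jq_{ij}$ almost everywhere, and it is non-negative where $t=\rho$. Fubini's theorem thus yields $\mathbb E[u_i]\ge\mathbb E[\lambda_i\sum_jM_jq_{ij}]$. The expected profit is therefore at most
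$$\sum_j\mathbb E\Big[\sum_{i\in\mathcal N_j}q_{ij}\big(\overline v_{ij}-(\delta_i+\lambda_i)M_j\big)-c_j\max_{i\in\mathcal N_j}q_{ij}\Big].$$
We have $\sum_{i\in\mathcal N_j}(\delta_i+\lambda_i)=\mathbb 1_{\delta\ne0}$. The coefficients of the $q_{ij}$ are thus non-negative by Assumption 1, and they sum to $c_j+M_j\mathbb 1_{\delta=0}$. The $j$-th term is at most $\rho^kM_j=\mathbb E[s_j]-r_j$, and the claim follows. □

The next lemma identifies the only surplus distribution to which $Q_j$ is a best response.

**Lemma 3.** *Let $\nu$ be a finite measure on $[r_j,M_j]$. If $Q_j$ maximizes $\int(sQ(s)-k_jU(s))\,\nu(\mathrm ds)$ over all rules, then $\nu((\theta,M_j])=|\nu|(r_j/\theta)^{k_j}$ for all $\theta\in[r_j,M_j)$.*

*Proof.* We drop the index $j$ and define
$$T(\theta)=\nu((\theta,M]),\qquad Z(\theta)=\int_\theta^MT(\xi)\,\mathrm d\xi,\qquad \Pi(\theta)=\theta T(\theta)-(k-1)Z(\theta).$$
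A rule whose derivative is a probability density $p$ on $(0,M)$ earns $\int\Pi p$. The function $\Pi$ is right-continuous, and the optimal density is positive on $(r,M)$. Hence $\Pi$ is constant on $[r,M)$ and no larger on $(0,r)$. Letting $\theta\uparrow r$ gives $T(r)=|\nu|$. The constancy of $\Pi$ shows that $T$ is continuous, and hence differentiable, on $[r,M)$, with $\theta T'=-kT$. The claim follows. □

**Theorem 1.** *Under Assumption 1, a separable mechanism is optimal if and only if any two user sets are equal or disjoint.*

*Proof.* Sufficiency follows from Lemmas 1 and 2. For necessity, label two partially overlapping goods so that $\mathcal N_1\cap\mathcal N_2\neq\emptyset$ and some buyer $o$ lies in $\mathcal N_2\setminus\mathcal N_1$. The other goods can be sold separately, so we may take $J=2$. Suppose for a contradiction that $z^\star=r_1+r_2$. We use the coordinates
$$x=s_1(v),\qquad y=s_2(v),\qquad w=\overline v_{o2}-v_{o2}\ge0 .$$
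We extract a least favorable prior (Step 1) and derive first-order conditions for it (Step 2). These force it to put mass on a line (Step 3), which the seller can exploit (Step 4).

*Step 1:* Let $\mathcal C$ be the set of feasible mechanisms that give all users of a good the same probability and whose regret is continuous in $v$. Their regret functions form a convex subset of $C(\mathcal V)$ that misses the open convex set $\{f:\max f<r_1+r_2\}$. By the Hahn–Banach and Riesz theorems, there is a distribution $\pi$ on $\mathcal V$ under which every mechanism in $\mathcal C$ has expected regret at least $r_1+r_2$. By Lemma 1, $\pi$ is concentrated on $\{x\ge r_1,\,y\ge r_2\}$, and the separable mechanism $(Q_1,Q_2)$ maximizes expected profit over $\mathcal C$.

Lemma 3 applied to good 2 gives $\pi(y=r_2)=0$ and $\pi(y=M_2)>0$. Let $\mu$ be the restriction of $\pi$ to $\{w=0\}$. As $y=M_2$ implies $w=0$, we have $|\mu|>0$.

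Fix a smooth function $\chi:\mathbb R\to[0,1]$ supported on $[-1,1]$ with $\chi(0)=1$. Since $o\notin\mathcal N_1$, replacing $Q_1(x)$ with $(1-\chi(nw))Q_1(x)+\chi(nw)Q(x)$ yields a mechanism in $\mathcal C$ for every rule $Q$. Letting $n\to\infty$ shows that Lemma 3 applies to the law of $x$ under $\mu$. Thus
$$\mu(x>\theta)=|\mu|(r_1/\theta)^{k_1}\qquad\forall\theta\in[r_1,M_1).\tag{1}$$

*Step 2:* Call a smooth function $\varphi(x,y,w)$ on $\mathbb R^3$ *admissible* if its first and second derivatives are bounded, $\varphi_x$ vanishes for $x$ outside a compact interval $K_1\subset(r_1,M_1)$, and $\varphi_y$ vanishes for $y$ outside a compact interval $K_2\subset(r_2,M_2)$. Change the two probabilities to $Q_1+\varepsilon\varphi_x$ and $Q_2+\varepsilon\varphi_y$, and add $\varepsilon\varphi^i$ to the utility of buyer $i$, where
$$\varphi^i=\begin{cases}\varphi(x,y,w)-\varphi(0,0,w)&\text{if }i\in\mathcal N_1\cap\mathcal N_2,\\ \varphi(x,y,w)-\varphi(0,y,w)&\text{if }i\in\mathcal N_1\setminus\mathcal N_2,\\ \varphi(x,y,w)-\varphi(x,0,w)&\text{if }i\in\mathcal N_2\setminus\mathcal N_1,\ i\ne o,\\ \int_0^\infty\varphi_y(x,y-\xi,w+\xi)\,\mathrm d\xi&\text{if }i=o.\end{cases}$$
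These formulas make sense for all real values. The gradient of each perturbed utility in the buyer's own values equals his vector of perturbed probabilities.

We check feasibility for small $|\varepsilon|$. On $K_j$, the rule $Q_j$ is bounded away from 0 and 1, so the probabilities stay in $[0,1]$. Moreover, $Q_j'$ is bounded away from 0 on $K_j$. The derivative $\varphi_{xx}$ vanishes unless $x\in K_1$, the derivatives $\varphi_{yy}$ and $\varphi_{yw}$ vanish unless $y\in K_2$, and $\varphi_{xy}$ vanishes unless both conditions hold. Hence each utility remains convex in the buyer's own values. It is also non-decreasing in them and vanishes when they are sufficiently negative, so it is non-negative.

The perturbed mechanism thus lies in $\mathcal C$ for both signs of $\varepsilon$. Its profit differs from the original profit by $\varepsilon\mathcal L\varphi$, where $\mathcal L\varphi=x\varphi_x+y\varphi_y-\sum_i\varphi^i$. By Step 1,
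$$\mathbb E_\pi[\mathcal L\varphi]=0\qquad\text{for all admissible }\varphi.\tag{2}$$

*Step 3:* Set $a=|\mathcal N_1\cap\mathcal N_2|\ge1$, $a_1=k_1-a$ and $a_2=k_2-1-a$. Let $f$ and $g$ be smooth functions that vanish at 0 and whose derivatives have compact supports in $(r_1,M_1)$ and $(r_2,M_2)$, respectively. Apply (2) to $f(x)g(y)\chi(nw)$ and to $g(y)\chi(nw)$. In both cases $|\varphi^o|=O(1/n)$. Dominated convergence gives
$$\int\big(xf'g+yfg'-(a+a_1+a_2)fg\big)\,\mathrm d\mu=0,\qquad\int\big(yg'-(a+a_2)g\big)\,\mathrm d\mu=0 .$$

Define $H(\sigma,\tau)=\mu(x>r_1e^\sigma,\,y>r_2e^\tau)$ for $0\le\sigma<\log(M_1/r_1)$ and $0\le\tau<\log(M_2/r_2)$. By Step 1, $x>r_1$ and $y>r_2$ hold $\mu$-almost everywhere. Products of univariate test functions span a dense subspace of the bivariate test functions. By Fubini's theorem, the two identities therefore state that
$$(\partial_\sigma+\partial_\tau)H=-(a+a_1+a_2)H,\qquad\partial_\tau H(0,\tau)=-(a+a_2)H(0,\tau)$$
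in the sense of distributions. As $H$ is right-continuous, it decays exponentially along every line of slope 1. Its boundary values are given by the second equation and by (1). Hence
$$H(\sigma,\tau)=|\mu|\exp\big(-a_1\sigma-a_2\tau-a\max\{\sigma,\tau\}\big).$$
Up to the factor $|\mu|$, this is the survival function of $(\min\{E,E_1\},\min\{E,E_2\})$, where $E,E_1,E_2$ are independent exponential variables with rates $a,a_1,a_2$, and a variable with rate zero is infinite (Marshall and Olkin 1967). Since $a\ge1$, every segment of the diagonal has positive probability. With $\lambda=r_2/r_1$, it follows that $\mu$ gives positive mass to every non-degenerate segment of the line $y=\lambda x$ inside $(r_1,M_1)\times(r_2,M_2)$.

*Step 4:* Now take smooth $f,g\ge0$ with compact supports in $(r_1,M_1)$ and $(r_2,M_2)$ such that $f(x)g(\lambda x)>0$ for some $x$. Take a smooth, compactly supported $h$ with $h'(0)=1$. Set $\zeta=y+w-\lambda x$, and consider the admissible functions
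$$\varphi_n=\tfrac1nf(x)\,g(y)\,h(n\zeta).$$
As $n\to\infty$, we have $\varphi_n\to0$, $\partial_x\varphi_n\to-\lambda fg\mathbb 1_{\zeta=0}$ and $\partial_y\varphi_n\to fg\mathbb 1_{\zeta=0}$, pointwise and boundedly. Moreover, $\zeta$ is constant along the path of integration in $\varphi^o_n$. Therefore
$$\mathcal L\varphi_n\to-\mathbb 1_{\zeta=0}\,f(x)\Big(w\,g(y)+\int_{-\infty}^yg(\xi)\,\mathrm d\xi\Big)$$
pointwise and boundedly on $\mathcal V$. The limit is non-positive, and by Step 3 it is negative with positive probability under $\pi$. This contradicts (2) for large $n$. □

The smallest example has two buyers who share one good, with a second good used by only one of them.

**Corollary 1.** *Suppose that Assumption 1 holds and that two user sets overlap partially. Then there are priors for the individual goods, a feasible mechanism and $\varepsilon>0$ such that, under every joint distribution with these marginals, the mechanism earns at least $\varepsilon$ more in expectation than every separable mechanism.*

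*Proof.* Under the single-good priors from Lemma 2, a separable mechanism earns at most $\sum_j(\mathbb E[s_j]-r_j)$. By Theorem 1, some feasible mechanism earns at least $\sum_j(s_j-r_j)+\varepsilon$ at every value profile. □

## 4. Optimal Linking in Diffuse Markets

Theorem 1 does not say how large the gain from linking is. We now determine it under the following condition, which replaces Assumption 1.

**Assumption 2 (Known gains).** For every good $j$, we have $\sum_{i\in\mathcal N_j}\underline v_{ij}\ge c_j$. Thus $s_j^+=s_j$ on $\mathcal V$.

Let $d_i=|\mathcal J_i|$ and $d_{il}=|\mathcal J_i\cap\mathcal J_l|$.

**Definition 3 (Diffuse market).** A market is *$(\Lambda,\eta)$-diffuse* if all $k_j$ and $\overline v_{ij}$ are at most $\Lambda$, and there is $d\ge1$ such that $d\le d_i\le\Lambda d$ for all $i$ and $d_{il}\le\eta d$ for all $i\ne l$.

Our mechanism lets each buyer choose a single, possibly random, *level* in $\mathcal X=\{0,\dots,L\}$ that applies to all of his goods. Fix $\beta\in(0,1)$ and set $\kappa=\beta/(1-\beta)$. Unless stated otherwise, random levels $\tilde x_i$ are independent with $\mathbb P(\tilde x_i\ge\ell)=\beta^\ell$ for $\ell\in\mathcal X$. Write $\Delta f(\ell)=f(\min\{\ell+1,L\})-f(\ell)$, and let $\Delta_i$ act in the same way on the level of buyer $i$. Summation by parts gives
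$$\mathbb E[f(\tilde x_i)]=f(0)+\kappa\,\mathbb E[\Delta f(\tilde x_i)].\tag{3}$$

Fix a good $j$ and suppress its index. A *kernel* is a map $p:\mathcal X^{\mathcal N}\to[0,1]^{\mathcal N}$, with interim probabilities $P_i(\ell)=\mathbb E[p_i(\ell,\tilde x_{-i})]$. For functions $\gamma_i:\mathcal X\to[\underline v_i,\overline v_i]$, define
$$F(p,\gamma)=\sum_{i\in\mathcal N}\Big(\mathbb E\big[(1-\kappa\Delta P_i(\tilde x_i))\gamma_i(\tilde x_i)\big]-\underline v_iP_i(0)\Big)-c+c\,\mathbb E\big[\max_ip_i(\tilde x)\big].$$
This function is continuous, convex in $p$ and affine in $\gamma$. By the minimax theorem, we may set
$$D_j=\min_p\max_\gamma F(p,\gamma)=\max_\gamma\min_pF(p,\gamma).$$
We also write $e_j=(1-\beta+\beta^L)\sum_{i\in\mathcal N_j}\overline v_{ij}$.

**Lemma 4.** *Under Assumption 2, we have $z^\star\ge\sum_j(D_j-e_j)$ and $b_j\ge D_j-e_j$.*

*Proof.* For each good, take functions $\gamma_{ij}$ that attain the outer maximum. Give buyer $i$ the values $v_{ij}=\gamma_{ij}(\tilde x_i-1)$, where $\gamma_{ij}(-1)=\underline v_{ij}$. For $\ell<L$ we have $\mathbb P(\tilde x_i=\ell+1)\ge\beta\,\mathbb P(\tilde x_i=\ell)$. Hence
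$$\mathbb E[s_j]\ge\sum_{i\in\mathcal N_j}\mathbb E[\gamma_{ij}(\tilde x_i)]-c_j-e_j .$$

Given a feasible mechanism, let $p_{ij}$ be the expectation of $q_{ij}$ conditional on the levels of the users of good $j$. Let $\bar m_i(\ell)$ be the expected payment of buyer $i$ at level $\ell$. Participation at level 0 gives $\bar m_i(0)\le\sum_j\underline v_{ij}P_{ij}(0)$. As level $\ell+1$ gains nothing by imitating level $\ell$, we have $\Delta\bar m_i(\ell)\le\sum_j\Delta P_{ij}(\ell)\gamma_{ij}(\ell)$. Apply (3) to the payments and Jensen's inequality to the costs. The expected regret is then at least $\sum_j(F_j(p_{\cdot j},\gamma_{\cdot j})-e_j)\ge\sum_j(D_j-e_j)$.

The buyers are independent under this prior, and only interim constraints were used. The same argument for a single good therefore bounds $b_j$. □

**Lemma 5.** *For each good there are a kernel $p$ and fees $\tau_i(x,v_{-i})$, affine in $v_{-i}$, such that the payoffs $a_i(x,v)=p_i(x)v_i-\tau_i(x,v_{-i})$ are non-negative whenever $x_i=0$ and satisfy*
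$$s(v)-\sum_i\tau_i(x,v_{-i})+c\max_ip_i(x)\le D_j+\kappa\sum_i\Delta_ia_i(x,v)\qquad\forall x,v.\tag{4}$$
*If $k_j$ and all $\overline v_{ij}$ are at most $\Lambda$, the fees are bounded in terms of $\Lambda$ and $\beta$ only. Under Assumption 2, we have $b_j\le D_j$.*

*Proof.* We construct side bets (Step 1), turn them into fees (Step 2) and bound $b_j$ (Step 3).

*Step 1:* A *bet* is a function $\sum_i\zeta_i(x,v_{-i})$ in which each $\zeta_i$ has mean zero over $\tilde x_i$ for all fixed $x_{-i}$ and $v_{-i}$. Suppose that $f(x,v)$ does not depend on the values of the users in a set $\mathcal S$. Averaging over their levels one at a time shows that $f-\mathbb E_{\tilde x_{\mathcal S}}[f]$ is a bet.

Let $p$ attain the outer minimum in $D_j$, and define
$$G(x,v)=\sum_i\Big(\big(1-\kappa\Delta_ip_i(x)\big)v_i-\underline v_ip_i(0,x_{-i})\Big)-c+c\max_ip_i(x).$$
Obtain $G_1$ from $G$ by replacing each $\Delta_ip_i(x)$ with $\Delta P_i(x_i)$. Using $\mathcal S=\mathcal N\setminus\{i\}$ for the $i$-th term, we see that $G-G_1$ is a bet.

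Let $G_2(x)=\max_vG_1(x,v)$. The coefficient of $v_i$ in $G_1$ depends only on $x_i$, and thus $\mathbb E[G_2(\tilde x)]=\max_\gamma F(p,\gamma)=D_j$. Using $\mathcal S=\mathcal N$, we see that $G_2-D_j$ is a bet. In summary, $G\le D_j+\sum_i\zeta_i$ for some bet $\sum_i\zeta_i$.

*Step 2:* Set $g_i=\underline v_ip_i(0,x_{-i})+\zeta_i$ and
$$\tau_i(x,v_{-i})=\mathbb E\big[g_i(\min\{x_i+\tilde x_i,L\},x_{-i},v_{-i})\big].$$
For $x_i<L$ we have $\tau_i(x_i)=(1-\beta)g_i(x_i)+\beta\tau_i(x_i+1)$, while $\tau_i(L)=g_i(L)$. Hence $\tau_i-\kappa\Delta_i\tau_i=g_i$, and (4) is a rearrangement of $G\le D_j+\sum_i\zeta_i$. At $x_i=0$ the fee equals $\underline v_ip_i(0,x_{-i})$, so that $a_i\ge0$. The bound on the fees follows from the construction and from $c\le\Lambda^2$.

*Step 3:* Fix an independent, finitely supported prior. Take an equilibrium of the finite Bayesian game in which each user observes his value, picks a level and receives $a_i$. The direct mechanism that plays this equilibrium on the users' behalf is Bayesian incentive compatible, because a report affects its sender's payoff only through his level. It is interim individually rational because level 0 is available. Raising one's level is unprofitable, so $\mathbb E[\Delta_ia_i]\le0$ in equilibrium. By (4), the expected regret is at most $D_j$. □

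Inequality (4) controls the regret in every equilibrium of the level game. To obtain dominant strategies, the seller must forecast the levels of a buyer's partners without using his report. The next lemma shows that she can do so in a diffuse market, even if the game has many equilibria.

**Lemma 6.** *For all $\Lambda,\beta,L$ and $\varepsilon>0$, there is $\eta>0$ such that $z^\star\le\sum_jD_j+\varepsilon J$ in every $(\Lambda,\eta)$-diffuse market satisfying Assumption 2.*

*Proof.* Take $p_{ij}$, $\tau_{ij}$ and $a_{ij}$ from Lemma 5, and let $\alpha,\delta\in(0,1)$. Constants denoted by $C_0$ depend only on $\Lambda,\beta,L$. Those denoted by $C$ may also depend on $\alpha$. We will use the bounds $Id\le\sum_id_i\le\Lambda J$ and $\sum_{l\ne i}d_{il}\le\Lambda d_i$.

We define menus based on a forecast (Step 1), exhibit a small family containing an accurate forecast (Step 2), and select from this family in a feasible way (Step 3).

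*Step 1:* Let $\Sigma$ be the set of distributions on $\mathcal X$. A *forecast* is a profile $\hat\sigma\in\Sigma^I$. Given $\hat\sigma$, offer buyer $i$ one option for each $\sigma_i\in\Sigma$. This option grants access to good $j$ with probability $\mathbb E[p_{ij}]$ at the total price
$$\sum_{j\in\mathcal J_i}\mathbb E[\tau_{ij}]-\tfrac12\alpha d_i\big(1-\|\sigma_i\|_2^2\big),$$
where the levels are drawn independently from $\sigma_i$ and $\hat\sigma_{-i}$. Level 0 gives him a non-negative utility.

Let $y_i(\hat\sigma,v)\in\mathbb R^{\mathcal X}$ have the entries $d_i^{-1}\sum_j\mathbb E[a_{ij}(\ell,\tilde x_{-i},v)]$, $\ell\in\mathcal X$, where the other levels are drawn from $\hat\sigma_{-i}$. The buyer's best option is $\sigma_i=B(y_i(\hat\sigma,v))$, where $B(y)$ is the Euclidean projection of $y/\alpha$ onto $\Sigma$. The map $B$ is Lipschitz with constant $1/\alpha$.

Define the forecast error $S=\sum_i\|\sigma_i-\hat\sigma_i\|_1$. We claim that if all buyers receive their best options, then the regret at $v$ is at most
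$$\sum_jD_j+C_0(\alpha J+dS).\tag{5}$$
Indeed, buyer $i$ gains nothing by shifting $\sigma_i$ up one level. Thus $\sum_j\mathbb E[\Delta_ia_{ij}]\le\alpha d_i/2$ under $(\sigma_i,\hat\sigma_{-i})$. Replacing $\hat\sigma_{-i}$ with $\sigma_{-i}$ changes the expectations of $p_{ij}$, $\tau_{ij}$ and $\Delta_ia_{ij}$ by at most $C_0\sum_{l\in\mathcal N_j}\|\sigma_l-\hat\sigma_l\|_1$. These changes total at most $C_0dS$. Now average (4) under $\sigma$, sum over the goods, and use $\max_i\mathbb E[p_{ij}]\le\mathbb E[\max_ip_{ij}]$. Adding the rebates, which total at most $\sum_i\alpha d_i/2$, gives (5).

*Step 2:* Draw a sample $\mathcal K$ that contains each buyer independently with probability $\delta$. For $\omega\in\mathcal X^{\mathcal K}$, define the forecast $\hat\sigma_i=B(\hat y_i)$, where
$$\hat y_i(\ell)=\frac1{d_i}\sum_{j\in\mathcal J_i}\delta^{1-k_j}\,\mathbb 1_{\mathcal N_j\setminus\{i\}\subseteq\mathcal K}\;a_{ij}(\ell,\omega_{\mathcal N_j\setminus\{i\}},v).$$
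Denote its error by $S(\mathcal K,\omega,v)$.

Suppose that $i\notin\mathcal K$. Then $\hat\sigma_{-i}$ does not depend on $v_i$, and neither does the menu of buyer $i$. A change of $v_i$ alters the $i$-th term of $S$ by at most 2. It alters the $l$-th term by at most $Cd_{il}/d_l$, as it affects $y_l$ only through the goods shared by $i$ and $l$. Therefore
$$|S(\mathcal K,\omega,v)-S(\mathcal K,\omega,(v_i',v_{-i}))|\le C\qquad\forall i\notin\mathcal K.\tag{6}$$

Next, fix $v$. By Brouwer's theorem, some $\sigma^\star\in\Sigma^I$ satisfies $\sigma_i^\star=B(y_i(\sigma^\star,v))$ for all $i$. Draw independent levels from $\sigma^\star$, independently of $\mathcal K$, and let $\omega$ be their restriction to $\mathcal K$. Then $\hat y_i$ is an unbiased estimator of $y_i(\sigma^\star,v)$.

The summands in $\hat y_i$ are bounded by $C_0\delta^{-\Lambda}$. Two of them are independent unless their goods share a user other than $i$. There are at most $\sum_{l\ne i}d_{il}^2\le\Lambda\eta d_i^2$ such ordered pairs. Each entry of $\hat y_i$ thus has variance at most $C_0\delta^{-2\Lambda}\eta$, and
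$$\mathbb E\|\hat\sigma_i-\sigma_i^\star\|_1\le C\delta^{-\Lambda}\sqrt\eta .$$
Furthermore, $\|\sigma_i-\sigma_i^\star\|_1\le C\sum_{l\ne i}(d_{il}/d_i)\|\hat\sigma_l-\sigma_l^\star\|_1$. The triangle inequality now gives
$$\mathbb E_{\mathcal K}\big[\min_\omega S(\mathcal K,\omega,v)\big]\le C\delta^{-\Lambda}\sqrt\eta\;I.\tag{7}$$

*Step 3:* Let $\Gamma_{\mathcal K,v}$ be the distribution on $\mathcal X^{\mathcal K}$ with weights proportional to $\exp(-\sqrt\delta\,S(\mathcal K,\omega,v))$. Buyers in $\mathcal K$ receive and pay nothing. For a buyer $i\notin\mathcal K$, draw $\omega$ from $\Gamma_{\mathcal K,(\underline v_i,v_{-i})}$ and give him his best option under the resulting forecast. Define $q_{ij}(v)$ and $m_i(v)$ by averaging over $\mathcal K$ and $\omega$. Neither the menus of buyer $i$ nor their probabilities depend on his report. The mechanism is therefore feasible.

Compare it with the outcome in which all buyers, including those in $\mathcal K$, receive their best options under one common draw $\omega\sim\Gamma_{\mathcal K,v}$. By (6), the total variation distance between $\Gamma_{\mathcal K,v}$ and $\Gamma_{\mathcal K,(\underline v_i,v_{-i})}$ is at most $C\sqrt\delta$ for $i\notin\mathcal K$. Moreover, $\mathbb P(i\in\mathcal K)=\delta$. Each access probability thus differs by at most $C\sqrt\delta$, and each payment by at most $Cd_i\sqrt\delta$. The two regrets differ by at most $C\sqrt\delta J$.

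As the production cost is convex, the regret of the comparison outcome is at most the expectation of (5). The distribution $\Gamma_{\mathcal K,v}$ minimizes $\sqrt\delta\,\mathbb E[S]$ minus the entropy, and the entropy is at most $|\mathcal K|\log(L+1)$. Comparing with a point mass gives
$$\mathbb E_{\Gamma_{\mathcal K,v}}[S]\le\min_\omega S+|\mathcal K|\log(L+1)/\sqrt\delta .$$
By (7) and $\mathbb E|\mathcal K|=\delta I$, the regret of our mechanism at every $v\in\mathcal V$ is at most
$$\sum_jD_j+C_0\alpha J+C\big(\sqrt\delta+\delta^{-\Lambda}\sqrt\eta\big)J .$$
Choosing first $\alpha$, then $\delta$ and finally $\eta$ sufficiently small proves the claim. □

**Theorem 2.** *Consider markets that satisfy Assumption 2.*

*(i) In every such market, $z^\star\ge\sum_jb_j$.*

*(ii) For all $\Lambda$ and $\varepsilon>0$, there is $\eta>0$ such that $z^\star\le\sum_jb_j+\varepsilon J$ in every such market that is $(\Lambda,\eta)$-diffuse.*

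*Proof.* Lemmas 4 and 5 give $b_j\le D_j\le b_j+e_j$ and $z^\star\ge\sum_j(b_j-e_j)$. Letting first $L\to\infty$ and then $\beta\to1$ proves (i). For (ii), choose $\beta$ and $L$ such that $(1-\beta+\beta^L)\Lambda^2\le\varepsilon/2$, and apply Lemma 6 with $\varepsilon/2$. □

In diffuse markets the minimax regret is thus asymptotically a sum over the goods, even when no separable mechanism comes close to it. The value of linking is $\sum_j(z_j-b_j)$, up to a vanishing error per good.

**Remark 2.** The upper bound in Theorem 2 uses Assumption 2 and the seller's ability to exclude users, which absorbs small disagreements between the forecasts. We do not know whether either can be dropped. We also make no claim that the mechanism can be computed efficiently. □

We conclude by evaluating $b_j$ for two users. Let $\Omega\approx0.567$ solve $\Omega=\log(1/\Omega)$, and set $b^\star=\Omega^2+2\Omega-1\approx0.456$.

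**Lemma 7.** *Suppose that good $j$ has two users and satisfies Assumption 2, and that $\overline v_{ij}\ge M_j$ and $\overline v_{ij}-\underline v_{ij}\ge(1-\Omega)M_j$ for both users. Then $b_j=b^\star M_j$.*

*Proof.* We drop the index $j$. The hypotheses give $R_i'\le\overline v_i\le c$, so the optimal profit in Proposition 1 equals $\mathbb E[(R_1'+R_2'-c)^+]$. The substitution $v_i\mapsto1-(\overline v_i-v_i)/M$ transforms $R_i'$ in the same way and divides the regret by $M$. We may thus assume that $\overline v_1=\overline v_2=c=1$.

Let $a_i(\theta)=\mathbb P(R_i'(\tilde t_i)>\theta)$ and $h(a)=\int_0^a\log(1/t)\,\mathrm dt=a-a\log a$. The value at the upper quantile $t$ is at most $R_i(t)/t$. As $R_i'$ is non-increasing and at most 1,
$$\mathbb E[\tilde v_i]\le\int_0^1R_i'(t)^+\log(1/t)\,\mathrm dt=\int_0^1h(a_i(\theta))\,\mathrm d\theta .$$
Moreover, $(R_1'+R_2'-1)^+$ is the length of $\{\theta\in[0,1]:1-R_2'<\theta<R_1'\}$. By independence, the optimal profit is $\int_0^1a_1(\theta)a_2(1-\theta)\,\mathrm d\theta$. The Bayesian regret is therefore at most
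$$\max_{a,a'\in[0,1]}\ h(a)+h(a')-aa'-1 .$$
The maximand is concave, since its Hessian has the diagonal entries $-1/a$ and $-1/a'$ and the off-diagonal entries $-1$. It is stationary at $a=a'=\Omega$, where it equals $b^\star$.

Conversely, take a finite grid in $[\Omega,1]$ that contains both endpoints. Let both values be supported on this grid with $\mathbb P(\tilde v_i\ge p)=\Omega/p$ at its points. Then $R_i(t)=\min\{t,\Omega\}$, and the optimal profit is $\Omega^2$. As the grid is refined, $\mathbb E[\tilde v_i]$ tends to $h(\Omega)$, and the regret tends to $b^\star$. □

**Corollary 2.** *If every good has two users and Assumption 1 holds, then the optimal separable mechanism is a $\frac1{2b^\star}$-approximation to the minimax regret. No smaller factor is valid for all such markets.*

*Proof.* As $\rho_2=\frac12$, the optimal separable regret is $\frac12\sum_jM_j$ by Lemma 2. Raising each lower bound to $\overline v_{ij}-M_j/2$ cannot increase $z^\star$ and makes Assumption 2 hold. Theorem 2(i) and Lemma 7 then give $z^\star\ge b^\star\sum_jM_j$.

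For sharpness, let every pair of the $I$ buyers share one good with unit cost and values in $[\frac12,1]$. This market satisfies both assumptions and is $(2,\frac1{I-1})$-diffuse. By Theorem 2 and Lemma 7, $z^\star/J$ tends to $b^\star$ as $I\to\infty$. □

Under Assumption 1, a seller who prices two-user goods one at a time thus incurs up to $9.7\%$ more worst-case regret than necessary. She incurs no excess exactly when the distinct pairs of users form a matching.
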